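\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Nonlinear Interpolation with Two Polynomials Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Methods for synthesizing nonlinear Craig interpolants aim at simple formulas, ideally a single polynomial inequality. For disjoint closed semialgebraic sets it is known to be decidable whether one polynomial suffices. We prove that it is undecidable whether two polynomials, of unrestricted degree, suffice. This holds for linear input formulas in 14 variables, of which the first defines a fixed convex polyhedron and the second a closed set at positive distance from it. It holds whether the interpolant must be a conjunction of two strict inequalities or may be any Boolean combination, and even when three inequalities are known to suffice. The result extends to every number $k\ge2$ of polynomials, in $k+12$ variables, and to bounded sets if closedness and positive distance are dropped. Hence there is no computable bound on the degree of an interpolant with the fewest polynomials. We also prove that, in some fixed dimension, the least number of polynomials needed to define a given semialgebraic set is not computable. The proofs show that interpolants with two polynomials encode continuous maps into the 2-sphere.
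\end{abstract}

\section{Introduction}\label{sec:intro}

Craig interpolants supply the predicates from which model checkers build abstractions and invariants~\cite{McM}. Interpolants with few constraints tend to generalize better, and simplicity has become a goal of interpolant synthesis in its own right~\cite{AM,Oku}. In real arithmetic some interpolant always exists, by quantifier elimination. The question is how simple it can be made.

One line of work looks for a single polynomial inequality. Dai et al.~\cite{DXZ}, Okudono et al.~\cite{Oku} and Gan et al.~\cite{Gan} use semidefinite programming, and Wu et al.~\cite{Wu} carry this approach to certain unbounded sets. The NIL algorithm of Chen et al.~\cite{NIL}, which is our starting point, learns the inequality from counterexamples with a polynomial kernel. It is complete when the two sets are bounded and an interpolant of the chosen degree has positive margin. Without such assumptions, one inequality may be insufficient in every degree. Other methods return Boolean combinations of constraints~\cite{SNA,GZ,JD}, and Chen et al.\ point out how large these can become. One would therefore like a method that uses high degree to keep the number of constraints as small as possible: one polynomial if that is enough, otherwise two, and so on.

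Real algebraic geometry gives some grounds for expecting such a method. By work of Br\"ocker and Scheiderer~\cite{Bro,Sch,ABR}, the number of polynomials needed is bounded in terms of the dimension alone. Every convex polyhedron in $\RR^n$ is defined by $n$ polynomial inequalities~\cite{AB}. Closest to our problem, Acquistapace, Andradas and Broglia~\cite{AAB} proved that separability by one polynomial is decidable. Their procedure rests on a local--global principle of Br\"ocker. Marshall~\cite{Mar} asked whether a principle of this kind holds for conditions with several unknown functions, and G{\l}adki and Marshall~\cite{GM} showed that it can fail. To our knowledge, decidability had not been settled for any number of polynomials beyond one.

In this paper, we show that the desired method does not exist. For every $k\ge2$, it is undecidable whether two linear formulas in $k+12$ variables have an interpolant built from $k$ polynomials of unrestricted degree (Theorem~\ref{thm:main}). For closed sets, the boundary of decidability thus lies exactly between one polynomial and two. We then remove the freedom that an interpolant has between the two sets. For some fixed $k_0$ and $n_0$, it is undecidable whether a formula in $n_0$ variables is \emph{equivalent} to one built from $k_0$ polynomials (Theorem~\ref{thm:def}). The following example shows the two effects on which the proof is based.

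\begin{example}\label{ex:intro}
Let $\phi$ be $x\ge1\wedge y\ge1$, and let $\psi$ be $|x|\ge1\wedge|y|\ge1\wedge(x\le-1\vee y\le-1)$. On the four curves $(\pm t,\pm t^{\sqrt2})$, a nonzero polynomial has for large $t$ the sign of one and the same term. Its sign on the curve satisfying $\phi$ therefore recurs on a curve satisfying $\psi$. So one polynomial is not enough, whereas $x>0\wedge y>0$ is an interpolant.

Now let the relevant pair of variables depend on a parameter. Take $\phi$ to be $x_1,x_2,y\ge1\wedge0\le z\le1$, and $\psi$ to be $y\le-1\vee(z=0\wedge x_1\le-1)\vee(z=1\wedge x_2\le-1)$. The interpolant $(1-z)x_1+zx_2>0\wedge y>0$ moves from the pair $(x_1,y)$ to the pair $(x_2,y)$ as $z$ varies.
\end{example}

We arrange that the admissible pairs are the vertices of a polyhedral 2-sphere, and that the parameter ranges over a four-dimensional complex. We then prove that \emph{every} interpolant with two polynomials yields a continuous map from the complex to the sphere, and conversely. Whether such a map exists with given boundary values is undecidable by a theorem of \v{C}adek et al.~\cite{CKMVW}. Franek and Kr\v{c}\'al~\cite{FK} used that theorem for robust satisfiability, a problem that quantifies over continuous maps by definition. In our reduction, unbounded degree plays the role that unboundedly many subdivisions play in the undecidability of distributed tasks~\cite{GK}. Two of our tools are classical. The sign argument in Example~\ref{ex:intro} underlies the theory of fans~\cite{ABR}, and the construction of polynomials from dominant terms follows Viro's patchworking~\cite{Viro}.

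Sect.~\ref{sec:prelim} fixes notation and recalls the results we use. Sect.~\ref{sec:enc} describes the reduction, and Sect.~\ref{sec:thms} states its correctness and consequences. Sect.~\ref{sec:def} treats the simplification of a single formula, and Sect.~\ref{sec:concl} concludes. All proofs are in Appx.~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

A \emph{formula} is a Boolean combination of atoms $p\diamond0$, where $p$ is a real polynomial and $\diamond\in\{<,\le,=,\ge,>\}$. Its set of real solutions is written $\sem{\phi}$. Formulas given as input to an algorithm have rational coefficients. A formula is \emph{linear} if its polynomials have degree at most one; absolute values in linear formulas are abbreviations. We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th unit vector, $\FF$ for the field with two elements, and $1_S$ for the indicator vector of a set $S$. A finite simplicial complex is identified with its underlying space.

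\subsection{Craig Interpolant}

In all our instances $\phi$ and $\psi$ have the same variables, so the usual restriction to common symbols is vacuous.

\begin{definition}[Interpolant with $k$ polynomials]
Let $\phi\wedge\psi\models\bot$. A formula $I$ is an \emph{interpolant} of $\phi$ and $\psi$ if $\phi\models I$ and $I\wedge\psi\models\bot$. A formula is \emph{built from} $p_1,\dots,p_k$ if each of its atoms has the form $p_i\diamond0$. We write $\mu(\phi,\psi)$ for the least $k$ such that some interpolant is built from $k$ polynomials.
\end{definition}

The degrees, the real coefficients and the Boolean structure of $I$ are unrestricted. Our lower bound applies to an even weaker notion. We say that $p_1,\dots,p_k$ \emph{generically distinguish} $\phi$ from $\psi$ if there is a nonzero polynomial $\nu$ such that, on $\{\nu\ne0\}$, no sign vector of $(p_1,\dots,p_k)$ occurs both in $\sem\phi$ and in $\sem\psi$. The polynomials of any interpolant have this property.

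Suppose that $\sem\phi$ and $\sem\psi$ are closed and that an interpolant is built from one polynomial $p$. Then one of $p,-p,p^2$, call it $q$, is positive on one of the sets and nonpositive on the other. By {\L}ojasiewicz's inequality~\cite[Sect.~2.6]{BCR}, the polynomial $C(1+\|\mathbf x\|^2)^Nq-1$ is, for large $C$ and $N$, positive on the first set and negative on the second. The existence of such a strict separator is decidable~\cite[Theorem~7.6]{AAB}. Hence $\mu(\phi,\psi)\le1$ is decidable for closed sets.

\subsection{Maps into the Sphere}

Let $H=\{v\in\RR^4\mid\sum_iv_i=0\}$, with the norm $\osc v=\max_iv_i-\min_iv_i$. An \emph{extension instance} consists of a finite simplicial complex $X$ of dimension at most four, a subcomplex $X_0$, and a map $f_0\colon X_0\to H\setminus\{0\}$ that is linear on simplices and rational at vertices. The instance is \emph{extendable} if $f_0$ extends to a continuous map $X\to H\setminus\{0\}$.

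\begin{lemma}[Undecidability of extension~{\cite[Theorem~1.1]{CKMVW}}]\label{lem:ext}
It is undecidable whether a given extension instance is extendable.
\end{lemma}

The result is stated in~\cite{CKMVW} for simplicial maps from $X_0$ to a fixed triangulated 2-sphere. To obtain the form above, realize that sphere as the boundary of a rational polytope around the origin of $H$. This boundary is a retract of $H\setminus\{0\}$. We also use the homotopy extension property: whether a map on a subcomplex extends to $X$ depends only on its homotopy class.

\section{Encoding Extension Problems}\label{sec:enc}

Fix $k\ge2$. This section turns an extension instance into a pair of linear formulas. All steps are effective.

\subsection{The Core Construction}

\subsubsection{Preparing the complex.}
Scale $f_0$ so that $\osc f_0\ge7$ on $X_0$. Subdivide barycentrically once, so that every simplex with all its vertices in $X_0$ belongs to $X_0$. Extend $f_0$ to a map $g\colon X\to H$ that is linear on simplices and vanishes at the vertices outside $X_0$. Then continue to subdivide barycentrically until
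\begin{equation}\label{eq:fine}
\text{each difference } g_i-g_j \text{ varies by at most } 1 \text{ on each simplex.}
\end{equation}
The same bound then holds for $\osc g$. Number the vertices $1,\dots,L$, and regard simplices also as nonempty subsets of $[L]$. Since $X$ is a barycentric subdivision, there is a coloring $\chi\colon[L]\to[5]$ that is injective on every simplex.

\subsubsection{Admissible pairs.}
Let $E=\{(i,j)\in[4]^2\mid i\ne j\}$. Call a simplex $\tau$ with barycenter $b_\tau$ \emph{pinned} if $\osc g(b_\tau)\ge6$, and put
\[
E_\tau=\begin{cases}\{(i,j)\mid g_i(b_\tau)-g_j(b_\tau)\ge3\}&\text{if $\tau$ is pinned,}\\ E&\text{otherwise.}\end{cases}
\]
Each $E_\tau$ is a nonempty subset of $E$.

\subsubsection{The formulas.}
There are $k+12$ variables. The six \emph{position variables} are $h,z_1,\dots,z_5$. The $k+6$ \emph{sign variables} are $x_1,\dots,x_4$, $y_1,\dots,y_4$ and $u_1,\dots,u_{k-2}$. For a vertex $a$ and a simplex $\tau$, let
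\[
\ell_a=(L+1)z_{\chi(a)}-ah,\qquad
R_\tau:=\Big(\bigvee_{a\in\tau}|\ell_a|\le1\Big)\wedge\bigwedge_{a\notin\tau}|\ell_a|\ge h/2 .
\]
Let $\Omega$ state that $0\le z_i\le h$ for all $i$ and that $1\le|v|\le h$ for every sign variable $v$. Define
\begin{align*}
\phi_k&:=\bigwedge_{i\in[5]}0\le z_i\le h\ \wedge\bigwedge_{v\text{ a sign variable}}1\le v\le h,\\
\psi&:=\Omega\wedge\Big(\bigvee_{l}u_l\le-1\ \vee\ \bigvee_{\tau}\Big(R_\tau\wedge\bigwedge_{(i,j)\in E_\tau}(x_i\le-1\vee y_j\le-1)\Big)\Big).
\end{align*}
The formula $\phi_k$ defines a convex polyhedron and does not depend on the instance. The set $\sem\psi$ is closed, and at each of its points some sign variable is at most $-1$. So the two sets are at distance at least $2$.

\subsection{The Geometry at Infinity}

For a simplex $\tau$, let
\[
D_\tau=\{\theta\in[0,1]^L\mid\supp\theta\subseteq\tau,\ \max\nolimits_a\theta_a=1\},\qquad D=\bigcup\nolimits_\tau D_\tau .
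\]
The set $D$ is a union of faces of $[0,1]^L$ of dimension at most four, which we call its \emph{cubes}. Dividing $\theta$ by $\sum_a\theta_a$ gives a homeomorphism $D\to X$ that takes $D_\tau$ onto $\tau$. We use it to regard maps on $X$ as maps on $D$.

A point $\theta\in D_\tau$ describes a way of going to infinity within $R_\tau$, with $|\ell_a|$ of order $h^{1-\theta_a}$. For $k=2$, the formula $x_i>0\wedge y_j>0$ excludes the disjunct of $\psi$ belonging to $\tau$ whenever $(i,j)\in E_\tau$. We represent this choice by the vector $e_i-e_j\in H$. These twelve vectors are the vertices of a cuboctahedron, whose nonempty proper faces are
\[
\Pi(S,T)=\conv\{e_i-e_j\mid i\in S,\ j\in T\},\qquad S,T\subseteq[4]\text{ nonempty and disjoint}.
\]
They form a 2-sphere, known in combinatorics as $\mathrm{Hom}(K_2,K_4)$~\cite{BK}. Informally, an interpolant has to choose a point of this sphere for every $\theta$, and the pinned simplices force its choice to point roughly along $f_0$ on $X_0$.

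\section{Soundness, Completeness and Undecidability}\label{sec:thms}

Let $\phi_k$ and $\psi$ be the formulas of Sect.~\ref{sec:enc}. The main step is that no choice of polynomials avoids the topological obstruction.

\begin{theorem}[Soundness of the encoding]\label{thm:sound}
If $k$ polynomials generically distinguish $\phi_k$ from $\psi$, then the extension instance is extendable. Fewer than $k$ polynomials never generically distinguish them.
\end{theorem}

The proof records the dominant exponents of the polynomials modulo 2. On a cell of codimension $j$ in $D$, they span at most $j+2$ dimensions in the variables $x,y$, however large the degrees are. Since $j\le4$, this is too few to cover the cuboctahedron, and a continuous map can be assembled cell by cell.

Conversely, a continuous map can be turned into an interpolant. The polynomials are weighted sums of sign variables, as in Example~\ref{ex:intro}, with weights that are Gaussian kernels in logarithmic coordinates.

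\begin{theorem}[Completeness of the encoding]\label{thm:complete}
If the extension instance is extendable, then some conjunction of $k$ strict polynomial inequalities with integer coefficients is an interpolant of $\phi_k$ and $\psi$. For every instance, $k+1$ such inequalities suffice.
\end{theorem}

Together with Lemma~\ref{lem:ext}, these give the main result.

\begin{theorem}[Undecidability]\label{thm:main}
Let $k\ge2$. Given a linear formula $\psi$ in $k+12$ variables, it is undecidable whether $\mu(\phi_k,\psi)\le k$. It is also undecidable whether $\phi_k$ and $\psi$ have an interpolant of the form $p_1>0\wedge\dots\wedge p_k>0$. Both statements hold under the promise that $\sem\psi$ is closed, that it is at distance at least $2$ from the fixed convex polyhedron $\sem{\phi_k}$, and that a conjunction of $k+1$ strict inequalities suffices.
\end{theorem}

If two sets are both bounded and at positive distance, as in the completeness theorem for NIL, then one polynomial separates them by the Stone--Weierstrass theorem. Theorem~\ref{thm:main} keeps only the second assumption. Keeping only the first does not help either.

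\begin{corollary}[Bounded formulas]\label{cor:bounded}
For every $k\ge2$, it is undecidable whether $\mu(\phi,\psi)\le k$ for linear formulas defining disjoint subsets of $[-1,1]^{k+12}$.
\end{corollary}

Trying all degrees in turn finds an interpolant with $k$ polynomials whenever there is one. No computable rule says when to give up.

\begin{corollary}[No degree bound]\label{cor:degree}
Let $k\ge2$. There is no computable function $B$ such that every linear $\psi$ with $\mu(\phi_k,\psi)\le k$ admits an interpolant built from $k$ polynomials of degree at most $B(\psi)$.
\end{corollary}

\section{Simplifying a Single Formula}\label{sec:def}

The construction above uses the points that satisfy neither $\phi_k$ nor $\psi$, where an interpolant may take either truth value. When $\psi=\neg\phi$ there are no such points, and $\mu(\phi,\neg\phi)$ is the least number of polynomials needed to define $\sem\phi$. Computing it is a form of the simplification problem that arises after quantifier elimination. This number is not computable either.

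\begin{theorem}[Undecidability of simplification]\label{thm:def}
There are constants $k_0$ and $n_0$ for which it is undecidable whether a given formula in $n_0$ variables is equivalent to a formula built from $k_0$ real polynomials.
\end{theorem}

Here the input formulas are nonlinear, and we have not computed the constants. The idea is to give the set a singular point at which all $k_0$ polynomials are needed. That point determines the Boolean structure of any definition with $k_0$ polynomials. The structure is chosen so that it can be satisfied elsewhere only by solving the interpolation problem of Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:concl}

We have shown that the number of polynomials in a nonlinear interpolant cannot be minimized algorithmically when the degree is unrestricted. For closed sets, the single inequality sought by NIL and by methods based on semidefinite programming is the only decidable case. An exact, terminating procedure for two or more polynomials must bound their degree or restrict its inputs.

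We do not know the least number of variables for which Theorem~\ref{thm:main} holds, nor whether the problem is decidable in the plane. It would also be interesting to find the least $k_0$ in Theorem~\ref{thm:def}, and to identify classes of verification problems in which the topological obstruction cannot occur.

\appendix

\section{Proofs of Theorems}\label{app}

\subsection{Soundness}

Let $U$ be a subspace of $\FF^4\times\FF^4$, and let $E'\subseteq E$. Put
\[
\mathcal S=\{S\subseteq[4]\mid |S|\text{ odd},\ (1_S,0)\in U\},\quad
\mathcal T=\{T\subseteq[4]\mid |T|\text{ odd},\ (0,1_T)\in U\}.
\]
Let $\Gamma(U,E')$ be the union of the faces $\Pi(S,T)$ such that $S$ is a nonempty union of members of $\mathcal S$, $T$ is a nonempty union of members of $\mathcal T$, and $S\times T\subseteq E'$. This is a subset of $H\setminus\{0\}$, and it is monotone in $U$ and $E'$.

\begin{lemma}\label{lem:pair}
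Let $\dim U\le2$. Suppose that for every $(s,s')\in U^\perp$ there is $(i,j)\in E'$ with $s_i=s'_j=0$. Then $\dim U=2$ and $\Gamma(U,E')\ne\emptyset$.
\end{lemma}

\begin{proof}
Write $U$ as the row space of a $2\times8$ matrix with columns indexed by the $x_i$ and $y_j$. Let $v\in\FF^2$ be the sum of all columns. If the columns in a set $Z$ of indices sum to $v$, then the indicator of the complement of $Z$ lies in $U^\perp$. Hence $Z$ contains $\{x_i,y_j\}$ for some $(i,j)\in E'$.

In particular $v\ne0$, and no column equals $v$. Let $v',v''$ be the other two nonzero vectors of $\FF^2$, and let $Z',Z''$ index the columns equal to them. Since $v=v'+v''$, both $|Z'|$ and $|Z''|$ are odd. Any index in $Z'$ together with any index in $Z''$ forms a set $Z$ as above. So one of $Z',Z''$ is $\{x_i\mid i\in S\}$ and the other is $\{y_j\mid j\in T\}$, with $S\times T\subseteq E'$. As $v',v''$ is a basis, $U$ is spanned by $(1_S,0)$ and $(0,1_T)$. \qed
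\end{proof}

\begin{lemma}\label{lem:carrier}
Suppose that $\Gamma=\Gamma(U,E')$ is nonempty.
\begin{enumerate}
\item[(a)] If $\dim U\le3$, then $\Gamma$ is convex.
\item[(b)] If $\dim U\le4$, then every component of $\Gamma$ is contractible.
\item[(c)] If $\dim U\le7$, then every continuous map from a simply connected polyhedron to $\Gamma$ is null-homotopic.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_x$ and $d_y$ be the dimensions of $U\cap(\FF^4\times0)$ and $U\cap(0\times\FF^4)$. Both are positive, and $d_x+d_y\le\dim U$. If $d_x=1$, then $\mathcal S=\{S\}$ and $\Gamma=\Pi(S,T^*)$, where $T^*$ is the union of all $T\in\mathcal T$ with $S\times T\subseteq E'$. The case $d_y=1$ is symmetric. This proves (a).

For (b) only the case $d_x=d_y=2$ remains. Then $|\mathcal S|=|\mathcal T|=2$, and the relation $S\times T\subseteq E'$ is a subgraph of $K_{2,2}$. Such a graph has at most two maximal complete bipartite subgraphs with both sides nonempty. So $\Gamma$ is a union of at most two convex polytopes. If they meet, their union is star-shaped.

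For (c), some unit vector is not in $U$, say $(e_i,0)$. Then the triangle $\Pi(\{i\},[4]\setminus\{i\})$ is not a face of $\Gamma$. A proper subcomplex of a polyhedral 2-sphere collapses to a graph: as long as it has a 2-cell, it has one that shares an edge with a missing 2-cell, and that edge is free. A map from a simply connected polyhedron to a graph lifts to a tree and is therefore null-homotopic. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sound}]
Let $p_1,\dots,p_k$ distinguish $\phi_k$ from $\psi$ on $\{\nu\ne0\}$. A zero polynomial can be replaced by $1$, so assume that all are nonzero.

\smallskip\noindent\emph{Step 1: dominant exponents.}
For $\theta\in D_\tau$, use the following linear coordinates for the position variables: $h$, the forms $\ell_a$ with $a\in\tau$, and the $z_i$ with $i\notin\chi(\tau)$. Give $\ell_a$ the weight $1-\theta_a$, and give the others weight $1$. Let $\deg_\theta P$ be the resulting weighted degree of a nonzero $P\in\RR[h,z]$. If $\theta_a=0$, exchanging $\ell_a$ for $z_{\chi(a)}$ is a linear change among coordinates of weight $1$, which preserves the weighted degree. Thus $\deg_\theta P$ does not depend on the choice of $\tau$. It is continuous on $D$, and on each cube it is a maximum of finitely many affine functions of $\theta$ with integer coefficients.

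Write $p_l=\sum_mp_{l,m}(h,z)\mathbf v^m$, where $\mathbf v$ is the vector of sign variables and the sum runs over the nonzero coefficients. Fix $\omega\in(0,1)^{k+6}$ whose entries, together with $1$, are linearly independent over $\QQ$. Let $M_l(\theta)$ be the set of exponents $m$ that maximize
\[
\deg_\theta p_{l,m}+\omega\cdot m .
\]
Choose a rectilinear triangulation $K$ of $D$ in which every cube is a subcomplex and every $M_l$ is constant on the relative interior of each simplex $\Delta$. Write $M_l(\Delta)$ for this value. Let $\widetilde U(\Delta)\subseteq\FF^{k+6}$ be the span of $\bigcup_lM_l(\Delta)$ modulo 2. By continuity, $\widetilde U(\Delta')\subseteq\widetilde U(\Delta)$ whenever $\Delta$ is a face of $\Delta'$.

Let $j(\Delta)\le4$ be the codimension of $\Delta$ in the smallest cube containing it. We claim that
\begin{equation}\label{eq:rank}
\dim\widetilde U(\Delta)\le k+j(\Delta).
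\end{equation}
Choose $\theta$ in the relative interior of $\Delta$ with at most $j(\Delta)$ irrational coordinates. This is possible because $\Delta$ projects isomorphically along some $\dim\Delta$ of the free coordinates of its cube. For $m,m'\in M_l(\Delta)$, the number $\omega\cdot(m-m')$ lies in $\QQ+\sum_a\QQ\theta_a$, which has dimension at most $j(\Delta)$ modulo $\QQ$. The map $m\mapsto\omega\cdot m$ is injective from $\QQ^{k+6}$ to $\RR/\QQ$. Hence these differences $m-m'$, taken over all $l$, generate a subgroup of $\ZZ^{k+6}$ of rank at most $j(\Delta)$. A basis of this subgroup and one element of each $M_l(\Delta)$ span $\widetilde U(\Delta)$ modulo 2. This proves~\eqref{eq:rank}.

\smallskip\noindent\emph{Step 2: test curves.}
Let $j(\Delta)=0$. Choose a rational $\theta$ in the relative interior of $\Delta$, and let $\tau=\supp\theta$, so that $\Delta\subseteq D_\tau$. By the choice of $\omega$, each $M_l(\theta)$ has a single element $m_l$. For $\xi\in(0,\frac12)^5$ and $s\in\FF^{k+6}$, define a curve $\gamma_s(t)$, $t\ge1$, by
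\[
h=t,\qquad \ell_a=\xi_{\chi(a)}t^{1-\theta_a}\ \ (a\in\tau),\qquad (L+1)z_i=\xi_it\ \ (i\notin\chi(\tau)),
\]
and $\mathbf v_i=(-1)^{s_i}t^{\omega_i}$. It satisfies $\Omega$. It also satisfies $R_\tau$, since $|\ell_a|\le1$ for a vertex with $\theta_a=1$, and $|\ell_a|\ge t/2$ for every $a\notin\tau$. The curve $\gamma_0$ satisfies $\phi_k$.

For a nonzero $P\in\RR[h,z]$, the coefficient of $t^{\deg_\theta P}$ along these curves is a nonzero polynomial in $\xi$, because a nonzero weighted homogeneous polynomial stays nonzero when $h$ is set to $1$. For generic $\xi$ we therefore have, as $t\to\infty$,
\[
p_l(\gamma_s(t))=(-1)^{s\cdot m_l}\,C_l\,t^{d_l}\,(1+o(1)),
\]
with $C_l\neq0$ and $d_l$ independent of $s$. The same reasoning applies to $\nu$, so $\nu(\gamma_s(t))\ne0$ for large $t$.

If $s\in\widetilde U(\Delta)^\perp$, then for large $t$ every $p_l$ has the same sign at $\gamma_s(t)$ as at $\gamma_0(t)$. Hence $\gamma_s(t)$ does not satisfy $\psi$. This has two consequences. First, the $u$-entries of every such $s$ vanish, so
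\begin{equation}\label{eq:split}
\widetilde U(\Delta)=U(\Delta)\times\FF^{k-2}\quad\text{for a subspace }U(\Delta)\subseteq\FF^4\times\FF^4 ,
\end{equation}
and $\dim U(\Delta)\le2$ by~\eqref{eq:rank}. Second, $U(\Delta)$ and $E_\tau$ satisfy the hypothesis of Lemma~\ref{lem:pair}. Thus $\Gamma(U(\Delta),E_\tau)\ne\emptyset$ and $\dim\widetilde U(\Delta)=k$. In particular no $p_l$ is constant. A shorter list of polynomials could be padded with constants, so the second assertion of the theorem follows.

Every simplex of $K$ is a face of one with $j=0$. Hence~\eqref{eq:split} holds for all $\Delta$, and
\begin{equation}\label{eq:dim}
\dim U(\Delta)\le j(\Delta)+2\le6 .
\end{equation}
Let $E(\Delta)$ be the union of the $E_\tau$ with $\Delta\subseteq D_\tau$, and put $\Gamma(\Delta)=\Gamma(U(\Delta),E(\Delta))$. Then $\Gamma(\Delta')\subseteq\Gamma(\Delta)$ whenever $\Delta$ is a face of $\Delta'$, and so every $\Gamma(\Delta)$ is nonempty.

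\smallskip\noindent\emph{Step 3: assembling a map.}
Let $\Delta^*$ be the dual cone of $\Delta$, that is, the subcomplex of the barycentric subdivision of $K$ spanned by the barycenters of the simplices containing $\Delta$. It is a cone with apex the barycenter of $\Delta$. Its base is the union of the dual cones of the simplices properly containing $\Delta$, and is homeomorphic to the link of $\Delta$ in $K$.

Let $C$ be the smallest cube containing $\Delta$. At a relative interior point of $\Delta$, the tangent cone of $D$ is the orthogonal product of the tangent space of $C$ with a polyhedral cone. The link is homeomorphic to the set of unit vectors in this tangent cone that are orthogonal to $\Delta$. It is therefore the join of a sphere of dimension $j(\Delta)-1$ with a possibly empty polyhedron. In particular it is connected if $j(\Delta)\ge2$, and simply connected if $j(\Delta)\ge3$.

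We define a continuous $F\colon D\to H\setminus\{0\}$ with $F(\Delta^*)\subseteq\Gamma(\Delta)$, treating the simplices in order of decreasing dimension. When $\Delta$ is reached, $F$ is already defined on the base of $\Delta^*$ and maps it into $\Gamma(\Delta)$. There are three cases.
\begin{itemize}
\item If $\dim U(\Delta)\le3$, then $\Gamma(\Delta)$ is nonempty and convex by Lemma~\ref{lem:carrier}(a).
\item If $\dim U(\Delta)=4$, the base is connected by~\eqref{eq:dim}. It is mapped into one component of $\Gamma(\Delta)$, which is contractible by Lemma~\ref{lem:carrier}(b).
\item If $\dim U(\Delta)\in\{5,6\}$, the base is simply connected by~\eqref{eq:dim}, and the map on it is null-homotopic by Lemma~\ref{lem:carrier}(c).
\end{itemize}
In each case $F$ extends over the cone with values in $\Gamma(\Delta)$.

\smallskip\noindent\emph{Step 4: boundary values.}
Let $\theta\in D_\sigma$ for a simplex $\sigma$ of $X_0$. Then $\theta\in\Delta^*$ for some $\Delta\subseteq D_\sigma$. Consider any $\tau$ with $\Delta\subseteq D_\tau$. Since $\osc g\ge7$ on $\Delta$, the simplex $\tau$ is pinned by~\eqref{eq:fine}. For $(i,j)\in E_\tau$, the difference $g_i-g_j$ is at least $3$ at $b_\tau$, hence at least $2$ on $\Delta$ and at least $1$ at $\theta$. Now $F(\theta)$ is a convex combination of vectors $e_i-e_j$ with $(i,j)\in E(\Delta)$, so $F(\theta)\cdot g(\theta)\ge1$. The straight-line homotopy from $F$ to $g=f_0$ on $X_0$ thus avoids $0$. By the homotopy extension property, $f_0$ extends to a map $X\to H\setminus\{0\}$. \qed
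\end{proof}

\subsection{Completeness}

Let $\iota,\kappa\colon D\to[4]$ be arbitrary maps, and let $\delta>0$. Call a point of $\sem\psi$ \emph{rejected} if there is a simplex $\tau$ such that the point satisfies $R_\tau$ and the following holds for every $\theta^*\in D_\tau$: either $x_{\iota(\theta)}\le-1$ for all $\theta\in D$ with $\|\theta-\theta^*\|\le4\delta$, or $y_{\kappa(\theta)}\le-1$ for all these $\theta$.

\begin{lemma}\label{lem:kernel}
There are polynomials $p,q$ with integer coefficients that are positive on $\sem{\phi_k}$, such that $p<0$ or $q<0$ at every rejected point.
\end{lemma}

\begin{proof}
Choose a finite set $\Theta$ of rational points of $D$ such that every point of $D$ is within $\delta$ of $\Theta$. Write $\bar\theta_a=1-\theta_a$. Choose an integer $N$ with $5N\delta^2\ge2$ such that, for all $\theta\in\Theta$, the exponents in
\[
W_\theta=h^{N(L-\|\bar\theta\|^2)}\prod_{a\in[L]}(1+\ell_a^2)^{N\bar\theta_a}
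\]
are integers. They are nonnegative, so $W_\theta$ is a polynomial, and $W_\theta\ge1$ on $\sem\Omega$. Put
\[
p_0=\sum_{\theta\in\Theta}W_\theta\,x_{\iota(\theta)},\qquad q=\sum_{\theta\in\Theta}W_\theta\,y_{\kappa(\theta)} .
\]
Both are at least $1$ on $\sem{\phi_k}$.

For $h>1$ define $\alpha\in\RR^L$ by $1+\ell_a^2=h^{2(1-\alpha_a)}$. Completing the square gives
\begin{equation}\label{eq:gauss}
W_\theta=h^{N(L+\|\bar\alpha\|^2)}\cdot h^{-N\|\alpha-\theta\|^2}.
\end{equation}
On $\sem{\Omega\wedge R_\tau}$ we have $|\ell_a|\le(L+1)h$ for all $a$, $|\ell_a|\ge h/2$ for $a\notin\tau$, and $|\ell_a|\le1$ for some $a\in\tau$. So the distance from $\alpha$ to $D_\tau$ is $O(1/\log h)$, uniformly on this set. Fix an integer $h_0\ge2|\Theta|$ such that this distance is at most $\delta$ for all $\tau$ and all $h\ge h_0$.

Consider a rejected point with $h\ge h_0$, and its simplex $\tau$. Choose $\theta^*\in D_\tau$ within $\delta$ of $\alpha$, and $\theta_0\in\Theta$ within $2\delta$ of $\alpha$. If $\|\theta-\alpha\|>3\delta$, then~\eqref{eq:gauss} gives $W_\theta\le h^{-2}W_{\theta_0}$. Such terms contribute at most $|\Theta|h^{-1}W_{\theta_0}\le W_{\theta_0}/2$ in absolute value to each of $p_0$ and $q$. The remaining $\theta\in\Theta$ include $\theta_0$ and lie within $4\delta$ of $\theta^*$. In one of the two sums, all their sign variables are at most $-1$. Hence $p_0\le-\frac12$ or $q\le-\frac12$.

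It remains to correct $p_0$ for small $h$, by a standard gluing (compare~\cite[Proposition~2.7]{AB}). The parts of $\sem{\phi_k}$ and $\sem\psi$ with $h\le3h_0$ are compact and disjoint. By the Stone--Weierstrass theorem, some rational polynomial $p_1$ is at least $1$ on the first and at most $-1$ on the second. Put
\[
p=p_1+\big(h/(2h_0)\big)^Mp_0 .
\]
On $\sem\Omega$ all variables are bounded by $h$ in absolute value. So for large $M$ we have, on $\sem\Omega$, that $|p-p_1|<1$ where $h\le h_0$, and $|p_1|<\frac12(h/(2h_0))^M$ where $h\ge3h_0$. Take a point of $\sem{\phi_k}$, or a rejected point with $q\ge0$. If $h\le h_0$, then $p$ has the sign of $p_1$. If $h\ge3h_0$, it has the sign of $p_0$. In between, $p_0$ and $p_1$ have the same sign. In each case this is the required sign. Finally, clear denominators. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:complete}]
For a continuous $F\colon D\to H$, let $\iota(\theta)$ and $\kappa(\theta)$ index a largest and a smallest coordinate of $F(\theta)$. By uniform continuity, for each $\varepsilon>0$ there is $\delta>0$ such that
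\begin{equation}\label{eq:near}
F_{\iota(\theta)}(\theta^*)-F_{\kappa(\theta')}(\theta^*)\ge\osc F(\theta^*)-\varepsilon,\qquad
|\osc F(\theta)-\osc F(\theta^*)|\le\varepsilon
\end{equation}
whenever $\theta$ and $\theta'$ are within $4\delta$ of $\theta^*$. We call such points \emph{near} $\theta^*$.

Suppose that $F_0\colon X\to H\setminus\{0\}$ extends $f_0$. By the construction of $g$, the set $\{g\ne0\}$ is the open star of $X_0$ in the first barycentric subdivision, and it deformation retracts onto $X_0$. On this set, $g$ and $F_0$ are therefore homotopic as maps into $H\setminus\{0\}$. It contains all pinned simplices, since $\osc g\ge5$ on them. By the homotopy extension property there is a continuous $F\colon X\to H\setminus\{0\}$ that equals $g$ on every pinned simplex.

Apply~\eqref{eq:near} to this $F$ with $\varepsilon<\min(1,\min\osc F)$. Let $\theta,\theta'$ be near $\theta^*\in D_\tau$. Then $\iota(\theta)\ne\kappa(\theta')$. If $\tau$ is pinned, then $g_{\iota(\theta)}-g_{\kappa(\theta')}$ is at least $4$ at $\theta^*$, and so at least $3$ at $b_\tau$. In both cases $(\iota(\theta),\kappa(\theta'))\in E_\tau$. At a point satisfying the disjunct of $\psi$ for $\tau$, one positive $x_{\iota(\theta)}$ therefore forces $y_{\kappa(\theta')}\le-1$ for all near $\theta'$. So the point is rejected. With $p,q$ from Lemma~\ref{lem:kernel}, an interpolant is
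\[
p>0\wedge q>0\wedge u_1>0\wedge\dots\wedge u_{k-2}>0 .
\]

For an arbitrary instance, apply~\eqref{eq:near} with $F=g$ and $\varepsilon=\frac12$. Then reset $\kappa(\theta)$ to $2$ wherever $\osc g(\theta)<2$. Consider a point of $\sem\psi$ that satisfies the disjunct for $\tau$ and has $x_1>0$, and let $\theta^*\in D_\tau$. If $\tau$ is pinned, no value near $\theta^*$ has been reset, and the preceding argument applies. Otherwise $E_\tau=E$ contains $(1,2)$, so $y_2\le-1$. If $\osc g(\theta^*)<1$, then $\kappa=2$ at all near points. If $\osc g(\theta^*)\ge1$, then for all near $\theta,\theta'$ either $\kappa(\theta')=2$ or $(\iota(\theta),\kappa(\theta'))\in E$. In every case the point is rejected. So the conjunction above, with the new $p,q$ and the additional conjunct $x_1>0$, is an interpolant. \qed
\end{proof}

\subsection{Undecidability}

\begin{proof}[of Theorem~\ref{thm:main}]
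The formulas of Sect.~\ref{sec:enc} satisfy the promise, by construction and Theorem~\ref{thm:complete}. If the instance is extendable, a conjunction of $k$ strict inequalities is an interpolant. If it is not, then $\mu(\phi_k,\psi)=k+1$ by Theorems~\ref{thm:sound} and~\ref{thm:complete}. An algorithm for either problem would thus contradict Lemma~\ref{lem:ext}. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:bounded}]
The map $(h,z,\mathbf v)\mapsto(1/h,z/h,\mathbf v/h)$ is an involution of $\{h>0\}$ that sends $\sem\Omega$ into $[-1,1]^{k+12}$. Composing a polynomial of degree $d$ with this map and multiplying by $h^d$ gives a polynomial of degree at most $d$ with the corresponding signs. So the images of $\sem{\phi_k}$ and $\sem\psi$ are defined by linear formulas, and $\mu$ is unchanged. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:degree}]
A formula built from $k$ polynomials is determined, up to equivalence, by these polynomials and a set of sign vectors. For a given degree bound, the existence of such an interpolant is therefore a first-order statement about the reals, and is decidable~\cite{Tar}. A computable $B$ would contradict Theorem~\ref{thm:main}. \qed
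\end{proof}

\subsection{Simplification}

We need a Boolean function that is far from having any affine symmetry.

\begin{lemma}\label{lem:rigid}
For every $r$ and all sufficiently large $d$, there is $G\colon\FF^{r+d}\to\FF$ with the following property. If $T\ne T'$ are affine maps $\FF^d\to\FF^{r+d}$ and $T$ is injective, then $G\circ T$ and $G\circ T'$ differ at no fewer than $2^d/16$ points.
\end{lemma}

\begin{proof}
Choose $G$ uniformly at random, and fix $T,T'$. For at least $2^d/2$ points $s$ we have $T(s)\ne T'(s)$; draw an edge from $T(s)$ to $T'(s)$ for each of them. All out-degrees are at most one. So each component has at most one cycle, and each cycle has at least two edges. Deleting an edge from every cycle leaves a forest with at least $2^d/4$ edges. The differences of $G$ along the edges of a forest are independent uniform bits. By Hoeffding's inequality, fewer than $2^d/16$ of them are nonzero with probability at most $\exp(-2^d/32)$. There are at most $2^{2(r+d)(d+1)}$ pairs $T,T'$, so the union bound gives the claim. \qed
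\end{proof}

\begin{proof}[of Theorem~\ref{thm:def}]
Take the formulas $\phi=\phi_2$ and $\psi$ of Sect.~\ref{sec:enc}, and write $\mathbf a\in\RR^{14}$ for their variables. For a real number $w$, let $\langle w\rangle\in\FF$ be $0$ if $w>0$ and $1$ otherwise. We apply this notation to tuples entrywise. For nonzero numbers, $\langle ww'\rangle=\langle w\rangle+\langle w'\rangle$.

We use Br\"ocker's theorem that every closed semialgebraic subset of $\RR^n$ is defined by a formula built from a number of polynomials bounded in terms of $n$ alone~\cite{Bro}, \cite[Chap.~VI]{ABR}. Listing each polynomial together with its negative, we obtain a constant $r$, independent of the instance, nonzero polynomials $c=(c_1,\dots,c_r)$, and disjoint sets $\Phi,\Psi\subseteq\FF^r$ with
\[
\sem\phi=\{\mathbf a\mid\langle c(\mathbf a)\rangle\in\Phi\},\qquad \sem\psi=\{\mathbf a\mid\langle c(\mathbf a)\rangle\in\Psi\}.
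\]
For each degree bound this is a first-order condition on the coefficients. Trying all degrees in turn, we can therefore compute such data with real algebraic coefficients.

\smallskip\noindent\emph{Step 1: a rigid Boolean structure.}
Fix $d$ and $G$ as in Lemma~\ref{lem:rigid}, with $2^d/16>2^{r+2}$. Put $k_0=r+d+2$ and $n_0=r+d+14$. For $\pi\in\FF^2$ and $\sigma\in\FF^r$, let $\err(\pi,\sigma)=1$ if $\sigma\in\Phi$ and $\pi\ne0$, or if $\sigma\in\Psi$ and $\pi=0$. Let it be $0$ otherwise. Define $\beta\colon\FF^2\times\FF^r\times\FF^d\to\FF$ by
\[
\beta(\pi,\sigma,s)=\begin{cases}G(\sigma,0)+\err(\pi,\sigma)&\text{if }s=0,\\ G(\sigma,s)&\text{if }s\ne0.\end{cases}
\]
A \emph{period} of a function is a vector by which it is translation invariant. The function $\beta$ has two properties.

(i) \emph{It has no nonzero period.} Let $(v,v')$ be a period, with $v\in\FF^2$, and let $T(s)=(0,s)\in\FF^{r+d}$. Then $G\circ T$ and $G\circ(T+v')$ differ at no more than two points, so $v'=0$. Hence $v$ is a period of $\err(\cdot,\sigma)$ for $\sigma\in\Phi$. As $\Phi\neq\emptyset$, this forces $v=0$.

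(ii) \emph{Let $A=(A_1,A_2)\colon\FF^d\to\FF^2\times\FF^{r+d}$ be affine, with $\beta(A(s))=G(\sigma,s)$ for all $s$. Then $\err(A_1(0),\sigma)=0$.} Indeed, $G(\sigma,\cdot)$ has no nonzero period by Lemma~\ref{lem:rigid}, so $A$ is injective. Thus the last $d$ entries of $A(s)$ all vanish for at most $2^{r+2}$ values of $s$. For all other $s$ we have $G(A_2(s))=G(\sigma,s)$. Lemma~\ref{lem:rigid} now gives $A_2(s)=(\sigma,s)$ for every $s$, and evaluating at $s=0$ proves the claim.

\smallskip\noindent\emph{Step 2: the set.}
Use coordinates $\mathbf w=(\mathbf a,t,b)\in\RR^{14}\times\RR^d\times\RR^r$. Choose a rational point $o$ at which no $c_i$ vanishes, and a rational $\rho>0$, such that the closed ball $O$ of radius $2\rho$ around $o$ lies in $\sem\phi\times(0,\infty)^d\times\RR^r$. This is possible because $\sem\phi$ has interior points. For $i\in[k_0]$ put
\[
V_i=\|\mathbf w-o-\rho e_i\|^2-\rho^2 .
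\]
These polynomials are positive outside $O$. They vanish at $o$, where their gradients are linearly independent. For $p,q\in\RR[\mathbf a]$, let $Z_{p,q}$ be the set on which
\[
\beta\big(\langle V_1p,\ V_2q,\ V_3c_1,\dots,V_{r+2}c_r,\ V_{r+3}t_1,\dots,V_{k_0}t_d\rangle\big)=1 .
\]
Define
\[
Z=(Z_{1,1}\cap O)\ \cup\ \{\mathbf w\notin O\mid G(\langle c(\mathbf a)\rangle,\langle t\rangle)=1\}.
\]
Real algebraic numbers are definable over $\QQ$. So quantifier elimination computes, from the extension instance, a formula with rational coefficients that defines $Z$. We show that $Z$ has a definition built from $k_0$ polynomials if and only if the instance is extendable. The theorem then follows from Lemma~\ref{lem:ext}.

If the instance is extendable, Theorem~\ref{thm:complete} gives an interpolant $p>0\wedge q>0$. On $O$, both $p$ and $q$ are positive. Outside $O$, all $V_i$ are positive and $\err(\langle p,q\rangle,\langle c\rangle)=0$. Hence $Z=Z_{p,q}$, which is defined by $k_0$ polynomials.

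\smallskip\noindent\emph{Step 3: the point $o$ determines the Boolean structure.}
Conversely, let $Z$ have a definition built from polynomials $f=(f_1,\dots,f_{k_0})$, which we may take to be nonzero. Where $\prod_if_i\ne0$, the indicator of $Z$ equals $\beta'(\langle f\rangle)$ for some $\beta'\colon\FF^{k_0}\to\FF$.

Extend $V_1,\dots,V_{k_0}$ to analytic coordinates $V_1,\dots,V_{n_0}$ centered at $o$. Fix positive weights $\lambda_1,\dots,\lambda_{n_0}$ that are linearly independent over $\QQ$. For $s\in\FF^{k_0}$, consider the curve $V_i=(-1)^{s_i}\varepsilon^{\lambda_i}$, where $s_i=0$ for $i>k_0$. In these coordinates each $f_i$ is a nonzero convergent power series, with a unique term of least weight. That term determines its sign on all the curves for small $\varepsilon>0$. So $\langle f\rangle=J(s)$ on the curve for $s$, where $J\colon\FF^{k_0}\to\FF^{k_0}$ is affine. The definition of $Z$ on $O$ gives
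\[
\beta'(J(s))=\beta(s+s_0),\qquad s_0=(0,\langle c(o)\rangle,0).
\]
Every vector in the kernel of the linear part of $J$ is thus a period of $\beta$. By (i), $J$ is bijective, and so $\beta'=\beta\circ J'$ for an affine map $J'$. Each entry of $J'(\langle f\rangle)$ has the form $\langle P_i\rangle$, where $P_i$ is, up to sign, a product of some of the polynomials in $f$. Hence the indicator of $Z$ equals $\beta(\langle P_1,\dots,P_{k_0}\rangle)$ wherever $\prod_if_i\ne0$.

\smallskip\noindent\emph{Step 4: recovering two polynomials.}
Give $t_i$ the weight $\lambda_i$. For a nonzero polynomial $P$, let $P^0(\mathbf a,b)$ be the coefficient of its monomial in $t$ of least weight. This operation is multiplicative. Choose $b_0$ so that $\nu(\mathbf a)=\prod_if_i^0(\mathbf a,b_0)$ is a nonzero polynomial, and put $p=P_1^0(\cdot,b_0)$ and $q=P_2^0(\cdot,b_0)$.

Fix $\mathbf a$ with $\nu(\mathbf a)\ne0$. For $s\in\FF^d$ and small $\varepsilon>0$, the point $(\mathbf a,t,b_0)$ with $t_i=(-1)^{s_i}\varepsilon^{\lambda_i}$ lies outside $O$, and no $f_i$ vanishes there. The value of $\langle P_1,\dots,P_{k_0}\rangle$ at this point is an affine function $A(s)$, with $A_1(0)=\langle p(\mathbf a),q(\mathbf a)\rangle$. The definition of $Z$ outside $O$ gives $\beta(A(s))=G(\langle c(\mathbf a)\rangle,s)$. By (ii),
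\[
\err\big(\langle p(\mathbf a),q(\mathbf a)\rangle,\langle c(\mathbf a)\rangle\big)=0 .
\]
So on $\{\nu\ne0\}$, the formula $p>0\wedge q>0$ holds throughout $\sem\phi$ and nowhere in $\sem\psi$. Thus $p$ and $q$ generically distinguish $\phi$ from $\psi$, and the instance is extendable by Theorem~\ref{thm:sound}. \qed
\end{proof}

\end{document}
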